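\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\claim}[1]{\smallskip\noindent\textbf{Claim #1:}}

\title{Reverse Differentiation via Predictive Coding without Levelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation (BP) trains nearly all deep networks, while predictive coding (PC) is a leading account of how the brain could learn with local computations. The two meet in zero-divergence inference learning (Z-IL), where gradient steps on the quadratic PC energy reproduce the update of BP. However, Z-IL needs the computational graph to be levelled with identity vertices, and a graph with $N$ hidden vertices may need $N(N-1)/2$ of them. Other exact methods freeze the forward pass or replace the energy. In this paper, we keep the energy and remove the levelling hypothesis, by letting precisions and integration steps vary in time. With one identity vertex per hidden vertex, alternating unit gradient steps on two halves of the energy gives exact BP on every graph, from every initial state, in time linear in the depth. We then determine the tradeoff between size and time. With $m\le N$ identity vertices, $2^{N-m}+2m$ steps always suffice, and $2^{N-m}$ steps are necessary on a densely connected $\tanh$ network. Hence, exactness needs no identity vertices at all, while exactness in polynomial time needs $N-O(\log N)$ in the worst case. Furthermore, $7N$ identity vertices suffice to match the number of steps of Z-IL, which is optimal.
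\end{abstract}

\section{Introduction}

Modern neural networks are rarely plain stacks of layers. Residual and densely connected models \citep{he,huang} join their units by paths of many different lengths. This is no obstacle for \emph{backpropagation} (\emph{BP}) \citep{rumelhart}, which works on any computational graph. It is, however, an obstacle for models that try to obtain the same gradients from the local dynamics of neurons.

One such model is \emph{predictive coding} (\emph{PC}) \citep{rao}, where activities and weights descend a sum of squared prediction errors. Its learning algorithm, \emph{inference learning} (\emph{IL}), approximates BP \citep{whittington}, and the variant \emph{zero-divergence inference learning} (\emph{Z-IL}) equals BP on multilayer perceptrons \citep{song}. The main theorem of \citet{salvatori} extends this equality to \emph{levelled} computational graphs, in which all paths from the output to a vertex have the same length. Any other graph is first padded with identity vertices, which may square its size. Other exact methods store the forward pass, or use saddle-point dynamics of a different function \citep{millidge,rosenbaum,scurria,forasassi}. This leaves open what it costs to perform exact BP by gradient steps on the PC energy itself.

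In this work, we determine this cost. We allow the weight of each squared error, called its \emph{precision}, and each integration step to follow a schedule that depends on the graph only. For a graph with $N$ hidden vertices and depth $K$, our contributions are the following (see also Table~\ref{tb}).
\begin{itemize}
\item We prove that levelling is necessary as long as no precision or integration step is switched off. Such algorithms, including Z-IL, need $N(N-1)/2$ identity vertices in the worst case.
\item We introduce \emph{alternating IL}, which is exact on every graph with $N$ identity vertices. It needs no forward pass, and no vertex has to know its level.
\item We give an exact schedule for every number $m\le N$ of identity vertices, including $m=0$, and one with the optimal number $K$ of steps and at most $7N$ identity vertices.
\item We prove an exponential lower bound for all schedules. It matches our construction up to an additive term $2m$, and so exactly when $m=0$.
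\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Identity vertices & Steps & Lower bound on steps\\
\midrule
Z-IL \citep{salvatori} & $\ge N(N-1)/2$ in the worst case & $K$ & $K$\\
Theorem~\ref{thm:main}(ii) & $\le 7N$ & $K$ & $K$\\
Alternating IL & $N$ & $2K-1$ & $K$\\
Theorem~\ref{thm:main}(i) & $m\le N$ & $\le 2^{N-m}+2m$ & $2^{N-m}$ in the worst case\\
\bottomrule
\end{tabular}
\caption{Cost of exact BP by gradient steps on the PC energy, after a forward pass.}
\label{tb}
\end{table}

\section{Computational Graphs}

A \emph{computational graph} $G$ is a finite directed acyclic graph in which every vertex can be reached from one \emph{output} vertex. Edges point from a vertex to its arguments, and $C(j)$ and $P(j)$ denote the children and the parents of $j$. Every leaf $\ell$ holds a parameter $z_\ell$. Every \emph{internal} (non-leaf) vertex $j$ carries a differentiable elementary function $g_j\colon\mathbb R^{C(j)}\to\mathbb R$, in which the input data appear as constants. For a vector $x$ indexed by the vertices, $g_j(x)$ is the value of $g_j$ on the coordinates in $C(j)$.

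We number the internal vertices $0,1,\dots,N$ so that parents precede children. Thus, $0$ is the output, and we call $1,\dots,N$ \emph{hidden}. The \emph{depth} $K$ is the largest number of edges on a path. The \emph{dense graph} $H_N$ has a single leaf $N+1$, and an edge $(j,k)$ for all $0\le j<k\le N+1$. The \emph{$\tanh$ network} on $G$ with edge weights $w$ is given by
\[
g_j(x)=\tanh\Big(\sum\nolimits_{k\in C(j)}w_{jk}x_k\Big).
\]

\subsection{BP on Computational Graphs}

The forward values are $\mu_\ell=z_\ell$ at the leaves and $\mu_j=g_j(\mu)$ elsewhere. Given a label $y$, the loss is $E=\frac12(\mu_0-y)^2$. Let $D_{jk}=\partial_k g_j(\mu)$, which is zero if $(j,k)$ is not an edge. BP computes
\begin{equation}\label{eq:bp}
\delta_0=\mu_0-y,\qquad \delta_k=\sum\nolimits_{j\in P(k)}\delta_jD_{jk},\qquad \Delta z_\ell=-\alpha\,\delta_\ell ,
\end{equation}
where $\alpha>0$ is the learning rate, and $\delta_\ell=\partial E/\partial z_\ell$. Unrolling the recursion gives the path formula \citep{bauer}: $\delta_k$ equals $\delta_0$ times the sum, over all paths from $0$ to $k$, of the product of the $D_{ij}$ along the path.

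\subsection{Scheduled IL on Computational Graphs}

\noindent\textbf{Identity vertices:} An \emph{extension} $G'$ of $G$ gives every vertex $k\neq0$ a possibly empty set of \emph{copies}. A copy of $k$ is a new hidden vertex whose function is the identity, and whose only child is $k$ or another copy of $k$, with no cycles. Every parent of $k$ in $G$ reads this argument either from $k$ or from one copy of $k$. Extensions leave the function and its gradient unchanged. They include the edge splitting of \citet{salvatori}, and also let several parents share a copy. The numbers $N$ and $K$ always refer to $G$.

\smallskip\noindent\textbf{Inference:} Every vertex $i$ of $G'$ has a value node $x_i$, and every internal vertex $j$ has an error $\varepsilon_j=g_j(x)-x_j$. The output is fixed to $y$. Unless stated otherwise, the other value nodes start at their forward values. A \emph{schedule of length $T$} specifies, for $t=0,\dots,T-1$, precisions $\pi_{j,t}\ge0$ and integration steps $\gamma_{i,t}\geq 0$, which define
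\begin{equation}\label{eq:il}
F_t(x)=\frac12\sum\nolimits_j\pi_{j,t}\,\big(g_j(x)-x_j\big)^2,\qquad
x_{i,t+1}=x_{i,t}-\gamma_{i,t}\,\partial_iF_t(x_t)\quad(i\ne0).
\end{equation}

\noindent\textbf{Update of the leaf nodes:} The schedule also specifies real \emph{gains} $c_{\ell,t}$, and returns the update
\begin{equation}\label{eq:leaf}
\Delta\zeta_\ell=-\alpha\sum\nolimits_{t<T}c_{\ell,t}\,\partial_\ell F_t(x_t).
\end{equation}
In our constructions, $\gamma_{\ell,t}=0$ at the leaves, so the parameters change only at the end. Our lower bounds also allow them to move during inference.

A schedule is \emph{exact} if $\Delta\zeta_\ell=\Delta z_\ell$ at every leaf, for all elementary functions on $G$, all parameters, and all labels. In particular, it cannot hide information about the gradient in its coefficients. It is \emph{ungated} if all precisions, and the integration steps of all hidden vertices of $G'$, are positive at all times.

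\section{The Problem of Levelling}

Z-IL is the ungated schedule with unit precisions and unit steps at the hidden vertices, in which a leaf at distance $d$ from the output is updated once, from the state reached after $d-1$ steps. In our terms, the known result reads as follows. We use it only for comparison.

\begin{theorem}[\citealp{salvatori}]\label{thm:old}
On a levelled computational graph of depth $K$, Z-IL is an exact schedule of length $K$.
\end{theorem}

To see where the hypothesis comes from, consider the edges $(0,1)$, $(1,2)$, and the skip connection $(0,2)$. Vertex $2$ needs $\delta_2=\delta_0D_{02}+\delta_1D_{12}$. A vertex can hold an error only by leaving its predicted value. Once vertex $1$ holds $\delta_1$, the function $g_0$ is evaluated at the wrong point, and the first summand is lost. If vertex $2$ takes the first summand earlier, then $g_1$ is evaluated at the wrong point, and the second one is lost.

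\citet{salvatori} argue on an example that no choice of update times repairs this. Our first result proves their observation for all graphs and all ungated schedules. All proofs are in the appendix.

\begin{theorem}\label{thm:level}
If an extension $G'$ has an exact ungated schedule, then all paths in $G'$ from the output to a given hidden vertex have the same length. In particular, if $G=H_N$, then $G'$ has at least $N(N-1)/2$ copies.
\end{theorem}

Hence, any schedule that avoids the quadratic overhead has to switch something off. We now show that a rhythm of period two, common to the whole graph, is enough.

\section{Doubled Computational Graphs}

The \emph{doubled graph} of $G$ has one copy $k'$ of every hidden vertex $k$, and all parents of $k$ read from $k'$. We write $a_k=x_{k'}$ and $b_k=x_k$, and set $a_\ell=z_\ell$ and $b_0=y$. With unit precisions, the PC energy of this graph is $F=F^{\rm op}+F^{\rm id}$, where
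\[
F^{\rm op}=\frac12\sum_{j=0}^N\big(g_j(a)-b_j\big)^2,\qquad F^{\rm id}=\frac12\sum_{k=1}^N(b_k-a_k)^2 .
\]
Alternating IL (Algorithm~\ref{alg:alt}) descends these two halves in turn. By default, all hidden vertices are active in every round, but we also allow vertices to skip rounds. An \emph{epoch} is a block of consecutive rounds in which every hidden vertex is active at least once.

\begin{algorithm}[t]
\caption{Alternating IL on the doubled graph}\label{alg:alt}
\begin{algorithmic}[1]
\REQUIRE $b_0$ is fixed to $y$; the hidden value nodes are arbitrary.
\FOR{each round}
\STATE For all active $k$ in parallel, update $(a_k,b_k)$ by a unit gradient step on $F^{\rm op}$
\STATE For all active $k$ in parallel, update $(a_k,b_k)$ by a unit gradient step on $F^{\rm id}$
\ENDFOR
\STATE Update all leaves together by $\Delta\zeta_\ell=-\alpha\,\partial_\ell F$
\end{algorithmic}
\end{algorithm}

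The first step resets $b_k$ to its prediction, and subtracts the incoming error signal from $a_k$. The second step \emph{exchanges} $a_k$ and $b_k$. So, whenever the elementary functions are evaluated, the error signal is held in a node that they do not read.

\begin{theorem}\label{thm:alt}
Run alternating IL on the doubled graph of any computational graph, from any initial state. After $2(K-1)$ epochs, and after every later round,
\[
a_k=\mu_k,\qquad b_k=\mu_k-\delta_k,\qquad \partial_\ell F=\partial E/\partial z_\ell
\]
for every hidden vertex $k$ and every leaf $\ell$. Hence, $\Delta\zeta_\ell=\Delta z_\ell$. If $a=\mu$ initially, then $K-1$ epochs suffice.
\end{theorem}

After a forward pass, the default version thus takes $2K-1$ steps, including the update of the leaves. Unlike in Z-IL, the exact gradient persists, so all leaves can be updated at a common time.

The unit step has a precise role. Suppose that both steps have size $\gamma>0$, and let $s_k=\partial F^{\rm op}/\partial a_k$. The second step preserves $a_k+b_k$, so a fixed point of a round has $s_k=\varepsilon_k$. Requiring that $a_k$ returns to its value then gives $b_k-a_k=(1-2\gamma)\varepsilon_k$, that is,
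\[
g_k(a)-a_k=2(1-\gamma)\,\varepsilon_k .
\]
As $\gamma\to0$, this is the displacement from the forward pass that separates IL from BP. At $\gamma=1$, the alternation cancels it.

\section{Exact IL for Arbitrary Computational Graphs}

We now show how to trade identity vertices for time. To \emph{fire} a vertex $k$ is to take a unit gradient step on the single term $\frac12\varepsilon_k^2$, with gain $1$ at the leaves. If the children of $k$ have their forward values, this passes the error of $k$ to them, and returns $k$ to its forward value. Firing always the last vertex that holds an error therefore evaluates the path formula term by term, without any copy. Our main theorem combines this with alternating IL, and shows that the combination is essentially optimal.

\begin{theorem}\label{thm:main}
Let $G$ be any computational graph with $N$ hidden vertices and depth $K$, and let $0\le m\le N$.
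\begin{enumerate}
\item[(i)] $G$ has an extension with $m$ copies and an exact schedule of length at most
\[
2^{N-m}+2\min(m,K-1),
\]
in which all precisions, integration steps, and gains are $0$ or $1$.
\item[(ii)] $G$ has an extension with at most $7N$ copies and an exact schedule of length $K$. No extension of $G$ has a shorter exact schedule.
\item[(iii)] On every extension of $H_N$ with at most $m$ copies, every exact schedule has length at least $2^{N-m}$. Moreover, every shorter schedule gives $\Delta\zeta\ne\Delta z$ on the $\tanh$ network for almost every $(w,z,y)$.
\end{enumerate}
\end{theorem}

With $m=0$, part (i) removes the hypothesis of Theorem~\ref{thm:old} without altering the graph, and part (iii) shows that the worst-case cost of doing so is exactly $2^N$ steps. Part (ii) keeps the running time of Theorem~\ref{thm:old}, and reduces its overhead from quadratic to linear. By part (iii), a schedule of length $T$ on $H_N$ needs at least $N-\log_2T$ copies. So, the doubling in alternating IL is optimal among polynomial-time schedules, up to $O(\log N)$ vertices.

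The exponential cost is not due to large fan-in. Lemma~\ref{lem:paths} also shows that a chain of $B$ skip connections, with edges $(2i,2i+1)$, $(2i+1,2i+2)$, and $(2i,2i+2)$ for $0\le i<B$, needs $2^B$ steps if no copies are added.

The schedules in (i) and (ii) evaluate the original elementary functions only at the forward values. They hence need differentiability only there, which covers ReLU networks away from their kinks. They also apply to vector-valued vertices, with $\delta_jD_{jk}$ read as a vector--Jacobian product.

\section{Related Work}

The link between PC and BP was established by \citet{whittington}, and made exact by \citet{song} and \citet{salvatori}. Unit integration steps and identity vertices are ideas of the last two works. The modulation of precisions is a standard part of PC in neuroscience \citep{feldman}. In machine learning, \citet{qi} combine time-dependent precisions with delay neurons on skip connections to train deep PC networks. Their precisions stay positive, and their skip connections are levelled. \citet{zahid} show that Z-IL is no faster than BP, because errors travel one layer per step. The lower bound $K$ in Theorem~\ref{thm:main}(ii) is this observation. We know of no earlier lower bound that relates the running time of PC to the number of auxiliary vertices.

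Exact gradients have also been obtained from other local dynamics. The fixed prediction assumption freezes predictions and derivatives at the forward pass, and gives BP on arbitrary graphs \citep{millidge}. \citet{rosenbaum} shows that with unit steps it ends after as many steps as there are layers. TanPC relaxes an energy linearized at a stored forward pass \citep{forasassi}. Augmented Lagrangian PC adds multipliers, which give the errors of BP at feasible stationary points \citep{seely}. Dual propagation encodes errors as differences within pairs of units \citep{hoier}.

The closest result to Theorem~\ref{thm:alt} is due to \citet{scurria}, who obtains BP on an $L$-layer network in $2L$ unit steps of saddle-point dynamics for a Lagrangian on a doubled state space. Once the effect of one round is known, our proof uses the same induction as \citet{rosenbaum} and \citet{scurria}, in the usual asynchronous form \citep{bertsekas}. What is new is that two gradient steps on the nonnegative PC energy realize such an iteration. All these methods keep at least two numbers per hidden vertex. Our results show that two numbers suffice within the dynamics~\eqref{eq:il}, and that, within these dynamics, one cannot do substantially better in polynomial time.

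\section{Summary and Outlook}

Levelling is necessary for exact PC only when all error nodes and value nodes are active all the time. With gating, the PC energy yields exact reverse differentiation on every computational graph, and the worst-case number of steps with $m\le N$ identity vertices lies between $2^{N-m}$ and $2^{N-m}+2m$.

These results have limits. They assume exact arithmetic and a gating signal, and the schedules of Theorem~\ref{thm:main}, unlike alternating IL, may sum several increments at a leaf before applying them. The lower bounds concern exact updates, identity vertices, and schedules that do not depend on the data. It remains open how the tradeoff changes for approximate gradients, and how many copies per vertex, between one and seven, are needed for exactly $K$ steps.

\appendix

\section{Ungated Schedules}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Consider a path of length $d\ge2$ in $G'$ from the output to a leaf $\ell$, and apply the schedule to the network of Lemma~\ref{lem:line} below. Exactness gives the polynomial identity
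\[
\sum\nolimits_{t<T}c_{\ell,t}\,\partial_\ell F_t(x_t)=-\lambda .
\]
In particular, some gain of $\ell$ is nonzero. Let $t^*$ be the last time with $c_{\ell,t^*}\ne0$. If $t^*<d-1$, the left side vanishes. If $t^*>d-1$, it has degree at least $3$. Hence, $d=t^*+1$, which does not depend on the path.

Two paths from the output to a hidden vertex can be continued by the same path to a leaf. The resulting paths have length at least $2$, so the two paths have the same length.

In an extension of $H_N$, the path through $0,1,\dots,k$ has length at least $k$. Hence, so has the path that replaces the edge $(0,k)$, whose interior vertices are copies of $k$. Thus, there are at least $\sum_{k=1}^N(k-1)=N(N-1)/2$ copies.
\end{proof}

\begin{lemma}\label{lem:line}
Let $v_0,\dots,v_d$ be a path in $G'$ from the output to a leaf $\ell$, with $d\ge2$, and let $z=0$ and $y=1$. There are elementary functions on $G$, depending on $\lambda\in\mathbb R$, such that $\delta_\ell=-\lambda$ and, for every schedule, $\partial_\ell F_t(x_t)$ is a polynomial in $\lambda$ that vanishes for $t<d-1$. If the schedule is ungated, its degree is exactly $2(t-d+1)+1$ for $t\ge d-1$.
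\end{lemma}

\begin{proof}
Set $g_0=\lambda x_{v_1}$. Set $g_{v_r}=x_{v_{r+1}}$ for every other original internal vertex on the path, and $g_j=0$ for the original internal vertices off the path. All forward values are $0$, and $\delta_\ell=-\lambda$.

Let $W$ consist of the original vertices on the path and all their copies. No term of the energy depends on both a vertex in $W$ and a vertex outside $W$. Join each vertex of $W\setminus\{\ell\}$ to the single argument on which its function depends. This gives a tree on $W$ that contains the path, and in which $v_1$ is the only neighbour of $v_0$. For $v\in W\setminus\{v_0\}$, the derivative $\partial_vF_t$ is a linear combination, with coefficients independent of $\lambda$, of $x_v$ and the values of its neighbours other than $v_0$. For $v=v_1$, there is the additional term $\pi_{0,t}\lambda(\lambda x_{v_1}-1)$.

Let $v$ have distance $r\ge1$ from $v_0$ in the tree. We show by induction on $t$ that $x_{v,t}=0$ for $t<r$, and that $x_{v,t}$ has degree at most $2(t-r)+1$ for $t\ge r$, with equality if the schedule is ungated and $v\in\{v_1,\dots,v_{d-1}\}$. This holds at $t=0$.

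For $r=1$, we have $x_{v_1,1}=\gamma_{v_1,0}\pi_{0,0}\lambda$. For $t\ge1$, the only term of $x_{v_1,t+1}$ that can reach degree $2t+1$ is $-\gamma_{v_1,t}\pi_{0,t}\lambda^2x_{v_1,t}$. For $r\ge2$, all terms of $x_{v,t+1}$ vanish if $t+1<r$. Otherwise, only the unique neighbour at distance $r-1$ can contribute the degree $2(t+1-r)+1$. For $v=v_r$, its coefficient is $\gamma_{v_r,t}\pi_{v_{r-1},t}$. In an ungated schedule, these coefficients are nonzero for $r<d$, which completes the induction.

In the same way, $\partial_\ell F_t(x_t)$ vanishes for $t<d-1$, and afterwards equals $-\pi_{v_{d-1},t}\,x_{v_{d-1},t}$ plus terms of degree less than $2(t-d+1)+1$.
\end{proof}

\section{Alternating IL}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
At the start of a round, let $\varepsilon_j=g_j(a)-b_j$ and $s_k=\sum_{j\in P(k)}\varepsilon_j\,\partial_kg_j(a)$, where parents are taken in $G$. Then, $\partial F^{\rm op}/\partial a_k=s_k$ and $\partial F^{\rm op}/\partial b_k=-\varepsilon_k$. So, the first step maps an active pair to $(a_k-s_k,\,g_k(a))$. A unit gradient step on $\frac12(b_k-a_k)^2$ exchanges the two coordinates. Hence, a round acts on every active pair by
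\begin{equation}\label{eq:round}
(a_k,b_k)\longmapsto\big(g_k(a),\;a_k-s_k\big).
\end{equation}
Let $h_k$ be the length of a longest path from $k$ to a leaf, and $d_k$ the length of a longest path from the output to $k$, both in $G$. For hidden $k$, both lie between $1$ and $K-1$. All states below are taken between rounds.

\claim{1} From the end of epoch $e$ on, $a_k=\mu_k$ for all $k\ne0$ with $h_k\le e$.

For $e=0$, these vertices are the leaves. If $h_k=e+1$, then by induction all children of $k$ have their forward values from the end of epoch $e$ on. By Eq.~\eqref{eq:round}, every later activation of $k$ sets $a_k=\mu_k$, and one occurs in epoch $e+1$.

\claim{2} Suppose that $a=\mu$ at some time. From $e$ epochs later on, $\varepsilon_k=\delta_k$ for all internal $k$ with $d_k\le e$.

By Eq.~\eqref{eq:round}, $a=\mu$ persists. So, $\varepsilon_0=\mu_0-y=\delta_0$, which is the case $e=0$. For hidden $k$, the error $\varepsilon_k=\mu_k-b_k$ changes only when $k$ is active, and then becomes $\sum_{j\in P(k)}\varepsilon_jD_{jk}$. If $d_k=e+1$, then all parents $j$ of $k$ have $d_j\le e$. By induction and Eq.~\eqref{eq:bp}, every activation of $k$ after $e$ epochs sets $\varepsilon_k=\delta_k$, and one occurs in the next epoch.

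\smallskip
Apply both claims with $e=K-1$. As $F^{\rm id}$ does not depend on the leaves, we obtain $\partial_\ell F=\sum_{j\in P(\ell)}\delta_jD_{j\ell}=\delta_\ell$. If $a=\mu$ initially, only Claim~2 is needed.
\end{proof}

\section{Proof of the Main Theorem}

In the constructions below, every precision, integration step, and gain that is not mentioned is zero. Parents and children are taken in $G$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Give each of the vertices $1,\dots,m$ one copy, read by all its parents. For $k>m$, firing $k$ is the step with precision $1$ at $k$, integration step $1$ at $m+1,\dots,N$, and gain $1$ at all leaves. We define $\textsc{Visit}(k)$ recursively: fire $k$, and then run $\textsc{Visit}(i)$ for the hidden children $i$ of $k$, in decreasing order. Let $J_{k\ell}$ be the sum, over the paths from $k$ to a leaf $\ell$, of the products of the $D_{ij}$ along them. Thus, $J_{k\ell}=D_{k\ell}+\sum_{k<i\le N}D_{ki}J_{i\ell}$.

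\claim{1} Let $k>m$, $x_k=\mu_k-e$, and $x_i=\mu_i$ for $k<i\le N$. Then, $\textsc{Visit}(k)$ adds $eJ_{k\ell}$ to the sum in Eq.~\eqref{eq:leaf}, its net effect on the state is to set $x_k=\mu_k$, and it takes at most $2^{N-k}$ steps.

We use downward induction on $k$. The arguments of $g_k$ have their forward values, so $\varepsilon_k=e$. Firing $k$ sets $x_k=\mu_k$, sets $x_i=\mu_i-eD_{ki}$ for every hidden child $i$, and adds $eD_{k\ell}$ to the sum. Because of the decreasing order, all hidden vertices after $i$ have their forward values when $\textsc{Visit}(i)$ starts. By induction, this visit restores $x_i$ and adds $eD_{ki}J_{i\ell}$. The total is $eJ_{k\ell}$, and the number of steps is at most $1+\sum_{k<i\le N}2^{N-i}=2^{N-k}$. This proves the claim.

\smallskip
The schedule has three stages. First, run $\min(m,K-1)$ rounds of alternating IL on the vertices $0,\dots,m$ and the copies, with all pairs active. The remaining vertices keep their forward values and act as leaves. The set $\{0,\dots,m\}$ is closed under taking parents, so the truncated graph has the same $\delta_0,\dots,\delta_m$ as $G$. Its depth is at most $\min(m+1,K)$. By Theorem~\ref{thm:alt}, every $j\le m$ now has $\varepsilon_j=\delta_j$, and its arguments have their forward values.

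Second, take one step with precision $1$ at $0,\dots,m$, integration step $1$ at $m+1,\dots,N$, and gain $1$. This adds $\sum_{j\le m}\delta_jD_{j\ell}$ to the sum, and sets $x_k=\mu_k-\sum_{j\le m}\delta_jD_{jk}$ for $m<k\le N$.

Third, run $\textsc{Visit}(N),\dots,\textsc{Visit}(m+1)$, in this order. Claim~1 applies to each of them, so the final sum is
\[
\sum_{j\le m}\delta_j\Big(D_{j\ell}+\sum_{m<k\le N}D_{jk}J_{k\ell}\Big).
\]
This is the path formula for $\delta_\ell$, with each path split at its last vertex in $\{0,\dots,m\}$. The number of steps is at most $2\min(m,K-1)+1+(2^{N-m}-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The lower bound is trivial for $K=1$. For $K\ge2$, apply Lemma~\ref{lem:line} to a longest path of $G'$, which has length at least $K$. A schedule with $T<K$ returns $\Delta\zeta_\ell=0$, while $\delta_\ell=-\lambda$.

For the construction, let $d_j\le K-1$ be the length of a longest path in $G$ from the output to the internal vertex $j$. The \emph{gap} of an edge $(j,k)$, with $k$ hidden, is $d_k-d_j\ge1$. Give every hidden $k$ seven copies: one copy $k^\circ$ with child $k$, and three pairs $(p_\rho,q_\rho)$, $\rho\in\{0,1,2\}$, where $p_\rho$ has child $q_\rho$, and $q_\rho$ has child $k$. A parent with gap $r$ reads from the \emph{$r$-port} of $k$, which is $k$ for $r=1$, $k^\circ$ for $r=2$, and $p_{r\bmod3}$ for $r\ge3$.

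The schedule has length $K$, and all gains are $1$. Every original internal vertex $j$ has precision $1$ at step $d_j$. For every hidden $k$ and $1\le r\le d_k$, we add the following.
\begin{itemize}
\item \emph{Deposit:} at step $d_k-r$, the $r$-port has integration step $1$.
\item \emph{Merge:} if $r\ge3$, then at step $d_k-r+1$, the pair $r\bmod 3$ has precisions $(1,2)$ and integration steps $(\frac12,\frac14)$.
\item \emph{Reset:} if $r\ge4$, then at step $d_k-r+2$, this pair has precisions $(1,0)$ and integration steps $(2,3)$.
\end{itemize}
Finally, at step $d_k-1$, the copies $k^\circ,q_0,q_1,q_2$ have precisions $1,4,1,1$, respectively.

These rules do not conflict: deposits in the same pair are three steps apart, and all merges and resets precede step $d_k-1$. Up to the start of that step, $x_k=\mu_k$.

\claim{2} Every port has the value $\mu_k$ at the start of each of its deposits.

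The ports $k$ and $k^\circ$ move only once, so consider a pair. Let $(p,q)$ be its displacement from $\mu_k$, and $s=p+q$. Its errors are $q-p$ and $-q$, and its terms do not depend on the children of $k$. No parent that reads from the pair has nonzero precision during a merge or a reset. Hence, a merge gives
\[
\Big(p-\tfrac12(p-q),\;q-\tfrac14\big((q-p)+2q\big)\Big)=\Big(\frac s2,\frac s4\Big),
\]
and the following reset gives $(\frac s2-2\cdot\frac s4,\,\frac s4+3\cdot\frac s4)=(0,s)$. A merge and a reset occur between any two deposits in the pair, which proves the claim.

\claim{3} At the start of step $d_k$, the arguments of $g_k$ have their forward values, and $\varepsilon_k=\delta_k$.

The first statement follows from Claim~2, as the leaves do not move. We prove the second by induction on $d_k$; it holds for the output. For hidden $k$, let $e_r$ be the sum of $\delta_jD_{jk}$ over the parents $j$ with gap $r$. For $r\ge2$, the only terms of $F_{d_k-r}$ that contain the $r$-port are those of these parents. By induction, the deposit lowers the port by $e_r$. By the computation in Claim~2, at the start of step $d_k-1$, the errors of $k^\circ,q_0,q_1,q_2$ are
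\[
e_2,\qquad \tfrac14(e_3+e_6+\cdots),\qquad e_4+e_7+\cdots,\qquad e_5+e_8+\cdots .
\]
The factor $\frac14$ appears because the last merge of pair $0$ is not followed by a reset. Adding the parents with gap $1$, we get $\partial_kF_{d_k-1}=\sum_re_r=\delta_k$. So, this step sets $x_k=\mu_k-\delta_k$, which proves the claim.

\smallskip
By Claim~3, $\sum_{t<K}\partial_\ell F_t(x_t)=\sum_{j\in P(\ell)}\delta_jD_{j\ell}=\delta_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $U$ consist of the output and the hidden vertices of $H_N$ that have no copy. There are at least $N-m$ such hidden vertices, and every subset of them determines a path from the output to the leaf. Any two vertices of $H_N$ are adjacent. By Lemma~\ref{lem:paths} below, if $T<2^{N-m}$, then $\Delta\zeta-\Delta z$ is not identically zero on the $\tanh$ network. It is a real-analytic function of $(w,z,y)$ on the whole space, so its zero set has measure zero.
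\end{proof}

It remains to prove the lemma. The idea is that, for a large label, a $\tanh$ unit saturates as soon as one of its arguments holds an error. Therefore, a vertex without copies holds the contribution of only one path at a time.

\begin{lemma}\label{lem:paths}
Let $G'$ be an extension of $G$, let $\ell$ be a leaf, and let $U\ni0$ be a set of internal vertices of $G$ without copies. Assume that any two vertices of $U$ with a common child in $U\cup\{\ell\}$ are adjacent in $G$. Let $\mathcal Q$ be the set of paths of $G$ from $0$ to $\ell$ inside $U\cup\{\ell\}$. If a schedule of length $T$ on $G'$ gives $\Delta\zeta_\ell=\Delta z_\ell$ on the $\tanh$ network for all $(w,z,y)$, then $T\ge|\mathcal Q|$.
\end{lemma}

\begin{proof}
Set $z=0$, and set all weights to zero except those on edges from $U$ to $U\cup\{\ell\}$. From now on, $w$ is the vector of these remaining weights, and $w^Q$ is the product of the weights along a path $Q$. All forward values are zero, and $\tanh'(0)=1$, so
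\begin{equation}\label{eq:target}
\delta_\ell=-y\sum\nolimits_{Q\in\mathcal Q}w^Q .
\end{equation}

Let $\Lambda$ consist of $\ell$ and its copies. No term of the energy couples $U\cup\Lambda$ with the other vertices, so we ignore the latter. If $j\in U$ is a parent of $\ell$, let $\ell(j)\in\Lambda$ be the vertex from which it reads $\ell$. For $j\in U$, put
\[
u_j(x)=\sum_{k\in C(j)\cap U}w_{jk}x_k+w_{j\ell}\,x_{\ell(j)},\qquad
\psi_j=\pi_{j,t}\big(\tanh u_j(x)-x_j\big)\tanh'u_j(x),
\]
where the last term of $u_j$ is absent if $\ell\notin C(j)$. Then,
\begin{align*}
\partial_kF_t&=\pi_{k,t}\big(x_k-\tanh u_k(x)\big)+\sum\nolimits_{j\in P(k)\cap U}w_{jk}\psi_j &&(k\in U\setminus\{0\}),\\
\partial_iF_t&=L_{i,t}(x)+\sum\nolimits_{j:\,\ell(j)=i}w_{j\ell}\psi_j&&(i\in\Lambda).
\end{align*}
Here, $L_{i,t}$ comes from the errors of the copies of $\ell$. It is a linear form in the coordinates in $\Lambda$, and does not depend on $w$.

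\smallskip\noindent\textbf{Large labels:} Fix $w$. We write $f\approx Ay+B$ if $f-Ay-B=O(e^{-\kappa y})$ as $y\to+\infty$, for some $\kappa>0$, and call $A$ the \emph{slope} of $f$. We show by induction that $x_t\approx A_ty+B_t$ for some vectors $A_t$ and $B_t$. At $t=0$, the vector $B_0$ is zero, and all slopes are zero except that of the output, which is $1$ at all times. Given $A_t$ and $B_t$, let $\sigma_{j,t}=\operatorname{sign}u_j(A_t)$, and
\begin{equation}\label{eq:branch}
(\theta_{j,t},\varphi_{j,t})=
\begin{cases}
(\sigma_{j,t},\,0)&\text{if }\sigma_{j,t}\ne0,\\
\big(\tanh u_j(B_t),\,\tanh'u_j(B_t)\big)&\text{if }\sigma_{j,t}=0.
\end{cases}
\end{equation}
The functions $\tanh$ and $\tanh'$ are Lipschitz and converge exponentially at $\pm\infty$. Hence, $\tanh u_j(x_t)\approx\theta_{j,t}$ and $\tanh'u_j(x_t)\approx\varphi_{j,t}$, and so
\[
\psi_j\approx\pi_{j,t}\,\varphi_{j,t}\,(\theta_{j,t}-B_{j,t}-A_{j,t}y).
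\]
It follows that $x_{t+1}\approx A_{t+1}y+B_{t+1}$, where $A_{t+1}$ and $B_{t+1}$ are polynomials in $w,A_t,B_t,\theta_t,\varphi_t$. In particular, for $k\in U\setminus\{0\}$,
\begin{equation}\label{eq:slope}
A_{k,t+1}=(1-\gamma_{k,t}\pi_{k,t})A_{k,t}+\gamma_{k,t}\sum_{j\in P(k)\cap U}\pi_{j,t}\,w_{jk}\,\varphi_{j,t}A_{j,t}.
\end{equation}
For $i\in\Lambda$, the slope $M_{i,t}$ of $\partial_iF_t(x_t)$ satisfies
\begin{equation}\label{eq:slopeleaf}
M_{i,t}=L_{i,t}(A_t)-\sum_{j:\,\ell(j)=i}\pi_{j,t}\,w_{j\ell}\,\varphi_{j,t}A_{j,t},\qquad A_{i,t+1}=A_{i,t}-\gamma_{i,t}M_{i,t}.
\end{equation}
By Eq.~\eqref{eq:target}, comparing the slopes of $\Delta\zeta_\ell$ and $\Delta z_\ell$ gives
\begin{equation}\label{eq:identity}
R:=\sum\nolimits_{t<T}c_{\ell,t}M_{\ell,t}+\sum\nolimits_{Q\in\mathcal Q}w^Q=0 .
\end{equation}

\smallskip\noindent\textbf{Fixing the signs:} The signs $\sigma_{j,t}$ depend on $w$. If we instead prescribe an array $\sigma\in\{-1,0,1\}^{U\times\{0,\dots,T-1\}}$ in Eq.~\eqref{eq:branch}, the same recursion defines all the above quantities as real-analytic functions of $w$ on the whole space. Consider the functions $u_j(A_t)$ and $R$ obtained in this way, for all $j$, $t$, and $\sigma$. They are finitely many. So, there is a point $w^\circ$ at which none of them vanishes, except those that vanish identically.

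Let $\sigma$ be the true array of signs at $w^\circ$. From now on, all quantities are the analytic functions defined by this $\sigma$; at $w^\circ$, they agree with the true ones. By the choice of $w^\circ$, we have $R\equiv0$, and $\sigma_{j,t}=0$ implies $u_j(A_t)\equiv0$.

We say that $j\in U$ \emph{sends} at time $t$ if $\varphi_{j,t}A_{j,t}\not\equiv0$. In this case, $\sigma_{j,t}=0$. Furthermore, $\varphi_{j,t}(0)=1$, because $u_j(B_t)$ vanishes at $w=0$. We call a time $t$ \emph{simple} if, for every $k\in U$, either $A_{k,t}\equiv0$, or
\begin{equation}\label{eq:simple}
A_{k,t}=w^{Q_k}h_k,
\end{equation}
where $Q_k$ is a path from $0$ to $k$ inside $U$, and $h_k$ is analytic with $h_k(0)\ne0$.

\claim{1} If $t$ is simple and $j$ sends at time $t$, then $A_{k,t}\equiv0$ for every child $k\in U$ of $j$. Consequently, every vertex of $U\cup\{\ell\}$ has at most one sending parent at time $t$.

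We have $u_j(A_t)\equiv0$. Restrict this identity to $w_{j\ell}=0$, if that edge exists. We obtain
\[
\sum\nolimits_k w_{jk}\,w^{Q_k}h_k\equiv0,
\]
where $k$ ranges over the children of $j$ in $U$ with $A_{k,t}\not\equiv0$. The monomials $w_{jk}w^{Q_k}$ do not contain $w_{j\ell}$. They are pairwise distinct: counting with multiplicity, $k$ is the only vertex entered by two edges of the monomial. If the sum were nonempty, the terms of lowest degree in its Taylor series at $0$ would be distinct monomials with the nonzero coefficients $h_k(0)$. This is impossible, so the sum is empty.

Two sending parents of the same vertex would be adjacent, so one would be a child of the other. Its slope would then vanish identically, a contradiction.

\claim{2} Every time $t<T$ is simple.

The output always satisfies Eq.~\eqref{eq:simple} with the path of length zero. So, $t=0$ is simple. Let $t$ be simple, and $k\in U\setminus\{0\}$. If no parent of $k$ sends, then Eq.~\eqref{eq:slope} multiplies $A_{k,t}$ by a constant. Otherwise, by Claim~1, exactly one parent $j$ sends, and $A_{k,t}\equiv0$. Hence,
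\[
A_{k,t+1}=\gamma_{k,t}\pi_{j,t}\;w_{jk}w^{Q_j}\;\varphi_{j,t}h_j .
\]
This is either zero, or of the form~\eqref{eq:simple} for the path $Q_j$ followed by the edge $(j,k)$. So, $t+1$ is simple.

\smallskip\noindent\textbf{Counting paths:} By the two claims, at each time $t$, at most one parent $j$ of $\ell$ sends. If there is one, let $Q^{(t)}\in\mathcal Q$ be its path $Q_j$ followed by $(j,\ell)$. The sum in Eq.~\eqref{eq:slopeleaf} is then $w^{Q^{(t)}}$ times an analytic function, and otherwise it vanishes. The slopes in $\Lambda$ start at zero, and $L_{i,t}$ is linear in them. By induction on $t$, every $M_{i,t}$ is therefore a combination, with analytic coefficients, of the at most $T$ monomials $w^{Q^{(s)}}$, $s<T$.

Suppose that $T<|\mathcal Q|$, and choose a path $Q\in\mathcal Q$ different from all the $Q^{(s)}$. Set $w=1$ on the edges of $Q$, and $w=0$ elsewhere. Every other path from $0$ to $\ell$ uses an edge outside $Q$, so its monomial vanishes. At this point, all $M_{\ell,t}$ are zero, and the function $R$ of Eq.~\eqref{eq:identity} equals $1$. This contradicts $R\equiv0$.
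\end{proof}

\end{document}
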